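\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\asarrow}{\overset{\text{a.s.}}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE Equal-Input Imputation Reduces Bias\\[4pt] for Every Reversible Substitution Process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Given a misspecified Markov model, one can estimate labeled evolutionary distances by plugging in the fitted rates or by averaging imputed substitution counts over sites. Minin, O'Brien and Seregin proved that imputation has the smaller asymptotic bias when a Jukes-Cantor model is fitted to Kimura two-parameter data. We prove dominance, for the whole array of substitution counts, when an equal-input model is fitted to any reversible process, with any number of states, any stationary distribution and any divergence. The bias shrinks by an explicit factor, which is sharp and equals a fraction of missing information. For data with uniform base frequencies, we show that dominance also holds for a fitted Kimura model if transitions are favored, and that it can fail if they are not. Finally, we bound the bias at short distances for general reversible working models with positive rates.
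\end{abstract}

\section{Introduction}

Two aligned molecular sequences show where each site began and ended, but not the substitutions that occurred in between. A labeled evolutionary distance is the mean number of these hidden substitutions that belong to a prescribed class. The plug-in estimator reads this mean off a fitted Markov model. The imputation estimator of \citet{OBrien2009} uses the model only to predict the count at each site from the two observed states, and then averages the predictions. Our question is when the second estimator is provably less biased than the first if the model is wrong.

Simulations support the robustness of imputed counts, both for pairs of sequences \citep{OBrien2009} and on phylogenies \citep{Romiguier2012}. The closest theoretical work is that of \citet{Minin2011}. They fit the Jukes-Cantor model to data from the Kimura two-parameter model, find the limits of both estimators of the mean number of transitions, and show that the imputation limit is nearer to the truth (their Theorem 2 and Corollary 1). They expect similar behavior in more realistic settings, and they leave open the problem of relating the improvement to the amount of missing data and the degree of misspecification. We know of no later extension of their dominance result. Subsequent work has used imputed counts to build trees \citep{Chi2023} and has studied the bias of the unlabeled Jukes-Cantor plug-in distance under reversible processes \citep{Vandchali2026}. Missing information is also known to govern the rate of the EM algorithm \citep{Dempster1977}, whose E-step computes the same conditional expectations. That theory linearizes at a fixed point, so it does not cover a working model far from the truth.

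Here we let the true process range over the general time-reversible class \citep{Tavare1986} on an arbitrary finite alphabet. We begin with the equal-input, or F81, working model \citep{Felsenstein1981}, which allows unequal state frequencies and contains the Jukes-Cantor model. Our main result bounds the imputation bias by $1-\kappa e^{-\kappa}/(e^\kappa-1)$ times the plug-in bias, where $\kappa$ is the spectral radius of the true generator. The factor is below one at every divergence, and it cannot be reduced. From this result we recover the corollary of \citet{Minin2011}, with two-sided bounds and for a larger family of true models. The same argument handles a Jukes-Cantor fit that ignores rate variation across sites. We then fit the Kimura two-parameter model, for which we prove dominance under an observable condition and construct a counterexample without it. We end with general reversible working models at short distances. Proofs are in the Appendix.

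\section{Estimators of labeled distances and their bias}

Let $\{X_\tau\}$ be a stationary, irreducible and reversible continuous-time Markov chain on $\{1,\dots,s\}$, $s\ge2$, with generator $Q$ and stationary distribution $\pi$. The alignment columns $(y_{1i},y_{2i})$, $i=1,\dots,n$, are independent copies of $(X_0,X_1)$. Divergence time is thus absorbed into $Q$, and a column equals $(k,l)$ with probability $\pi_kP_{kl}$, where $P=e^Q$. For $u\ne v$, let $N_{uv}$ count the jumps from $u$ to $v$ during $[0,1]$. Its mean is $\mu_{uv}=\pi_uQ_{uv}$, and the distance labeled by a set $\mathcal L$ of ordered pairs is $\mu_{\mathcal L}=\sum_{(u,v)\in\mathcal L}\mu_{uv}$.

If $\hat G$ is a fitted generator with stationary distribution $\hat\pi$, the plug-in and imputation estimators are
\[
\hat\mu^{pi}_{uv}=\hat\pi_u\hat G_{uv}
\qquad\text{and}\qquad
\hat\mu^{im}_{uv}=\frac1n\sum_{i=1}^n\E_{\hat G}\left(N_{uv}\mid X_0=y_{1i},\,X_1=y_{2i}\right).
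\]
We write $\mu^{pi}_{uv}$ and $\mu^{im}_{uv}$ for their almost sure limits.

\begin{lemma}\label{lem:limit}
Suppose that $\hat G\asarrow G$, where $G$ is irreducible and reversible with respect to $\pi$. Put $F(\tau)=e^{\tau G}$, $F=F(1)$ and $R_{kl}=P_{kl}/F_{kl}-1$. Then
\[
\mu^{pi}_{uv}=\pi_uG_{uv},\qquad
\mu^{im}_{uv}=\pi_uG_{uv}\left[1+(\T R)_{uv}\right],
\qquad\text{where }\ \T R=\int_0^1F(\tau)\,R\,F(1-\tau)^T\,\mathrm d\tau .
\]
This holds for any stochastic matrix $P$, provided the columns have distribution $\pi_kP_{kl}$.
\end{lemma}

We measure the asymptotic bias of the whole array of counts by
\begin{equation}\label{bias}
B^{pi}=\Bigg[\sum_{u\ne v}\frac{(\mu^{pi}_{uv}-\mu_{uv})^2}{\pi_u\pi_v}\Bigg]^{1/2},
\qquad
B^{im}=\Bigg[\sum_{u\ne v}\frac{(\mu^{im}_{uv}-\mu_{uv})^2}{\pi_u\pi_v}\Bigg]^{1/2}.
\end{equation}
Each is the largest bias among the weighted distances $\sum_{u\ne v}w_{uv}\mu_{uv}$ with $\sum_{u\ne v}\pi_u\pi_vw_{uv}^2\le1$. For uniform $\pi$, it is a multiple of the Euclidean norm of the bias. Some such joint measure is needed in our generality, because the plug-in estimator of a single distance can be consistent by accident. Section~\ref{sec:k3p} gives an example.

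\section{Equal-input working models}

\subsection{Asymptotic behavior}

The equal-input generator is $a(\Pi-I)$, where $\Pi=\one\pi^T$ and $a>0$. We replace $\pi$ by a strongly consistent estimate, such as the observed state frequencies, and then maximize the likelihood over $a$. When $\pi$ is uniform and treated as known, this is the fit of \citet{Jukes1969}. Define
\[
\rho(x)=1-\frac{xe^{-x}}{e^x-1},\qquad x>0,
\]
a function that increases from 0 to 1.

\begin{theorem}\label{thm:main}
Let $Q$ be any irreducible reversible generator, let $-\kappa$ be its smallest eigenvalue, and fit the equal-input model.
\begin{enumerate}
\item[(i)] The estimate $\hat a$ converges almost surely to some $a\in(0,\kappa]$. With
\[
A=e^{-a},\qquad c=\frac{aA}{1-A},\qquad z_u=\frac{P_{uu}}{A+(1-A)\pi_u}-1,
\]
the limit $a$ is the unique solution of $\sum_u\pi_uz_u=0$, and
\begin{equation}\label{limits}
\mu^{pi}_{uv}=a\pi_u\pi_v,\qquad
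\mu^{im}_{uv}=\pi_u\pi_v\left[a+c\left(\frac{P_{uv}}{\pi_v}-1+A\right)-A(1-c)(z_u+z_v)\right].
\end{equation}
\item[(ii)] The biases satisfy
\[
B^{im}\le\left(1-ce^{-\kappa}\right)B^{pi}\le\rho(\kappa)\,B^{pi}.
\]
In particular, $B^{im}<B^{pi}$ whenever the model is misspecified.
\item[(iii)] Fix $s\ge4$, a positive distribution $\pi$, and $\kappa_0>0$. The supremum of $B^{im}/B^{pi}$ over all such $Q$ that have stationary distribution $\pi$, satisfy $\kappa\le\kappa_0$, and are not equal-input is $\rho(\kappa_0)$.
\end{enumerate}
\end{theorem}

The constant $c$ already appears in the calculations of \citet{Minin2011}. In their setting, symmetry forces every $z_u$ to vanish, and the comparison is between two numbers. In general the $z_u$ do not vanish, and their term in (\ref{limits}) can move individual estimates in the wrong direction. We control it by writing each row's share of the squared bias in terms of the spectral measure of $Q$ at that state. The bound then reduces to an inequality for two increasing functions of one random variable.

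\subsection{The role of missing information}

The factor $\rho$ has a statistical meaning. Perturb $G=a(\Pi-I)$ to $G+\varepsilon C$, where $C\one=0$ and $\pi_uC_{uv}$ is symmetric. The derivative of the transition matrix at $\varepsilon=0$ is $AC$. Hence the Fisher information about $\varepsilon$ in a full trajectory and in its two endpoints is, respectively,
\[
I_{com}=\frac1a\sum_{u\ne v}\frac{\pi_uC_{uv}^2}{\pi_v}
\qquad\text{and}\qquad
I_{obs}=\frac{A^2}{1-A}\sum_{u\ne v}\frac{\pi_uC_{uv}^2}{\pi_v}+A^2\sum_u\frac{\pi_uC_{uu}^2}{F_{uu}}.
\]
So $1-I_{obs}/I_{com}\le\rho(a)$, with equality when $C$ has zero diagonal, which is possible for $s\ge4$. Thus $\rho(\kappa)$ is the largest fraction of missing information about the rates at the equal-input model with rate $\kappa$. Theorem~\ref{thm:main} bounds the imputation bias by this fraction times the degree of misspecification $B^{pi}$, and it does not require the latter to be small. For this working model, that is the connection sought by \citet{Minin2011}.

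The bound involves neither $s$ nor $\pi$, so it is the same for nucleotides and for amino acids. We have $\kappa\le2\max_u|Q_{uu}|$ and $\rho(\kappa)\le3\kappa/2$. At $\kappa=0.1$, $0.5$ and $1$, imputation removes at least $86\%$, $46\%$ and $21\%$ of the bias.

\subsection{The mean number of transitions}\label{sec:k3p}

Let $\mathcal L_1$ be the set of nucleotide transitions, that is, the changes within purines and within pyrimidines. The Kimura three-parameter model assigns rate $\alpha$ to transitions and rates $\beta$ and $\gamma$ to the two types of transversions, so that $\mu_{\mathcal L_1}=\alpha$.

\begin{corollary}\label{cor:k3p}
Fit the Jukes-Cantor model to Kimura three-parameter data. Suppose that the three rates are not all equal and that $\alpha$ does not lie strictly between $\beta$ and $\gamma$. Then $\mu^{pi}_{\mathcal L_1}\ne\alpha$ and
\[
0<1-c\le\frac{\mu^{im}_{\mathcal L_1}-\alpha}{\mu^{pi}_{\mathcal L_1}-\alpha}\le1-ce^{-\kappa}<1 .
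\]
\end{corollary}

The case $\beta=\gamma$ contains Corollary 1 of \citet{Minin2011}. The condition on $\alpha$ cannot be dropped. If $\beta=\alpha+\frac12\ln3$ and $\gamma=\alpha-\frac12\ln2>0$, the nontrivial eigenvalues of $P$ are $e^{-4\alpha}$ times $2$, $1/3$ and $2/3$. Then $a=4\alpha$, and (\ref{limits}) gives $\mu^{pi}_{\mathcal L_1}=\alpha$ but $\mu^{im}_{\mathcal L_1}=\alpha-cA/6$.

\subsection{Other forms of misspecification}

Suppose that each site evolves under $\zeta Q$, where the rates $\zeta\ge0$ are drawn independently from a distribution with mean one. Gamma-distributed rates and invariable sites are special cases. The target is still $\mu_{uv}=\pi_uQ_{uv}$, but now $P=\E\,e^{\zeta Q}$.

\begin{proposition}\label{prop:rates}
Let $Q$ be symmetric and irreducible, and fit the $s$-state Jukes-Cantor model, ignoring rate variation. For every rate distribution, $B^{im}\le B^{pi}$, with equality only if $Q$ is a Jukes-Cantor generator.
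\end{proposition}

Reversibility, on the other hand, cannot be removed from Theorem~\ref{thm:main}. Let a chain move in one direction around three states at rate $r=10/\sqrt3$, so that the nonzero eigenvalues of $Q$ are $-3r/2\pm5\mathrm i$. The Jukes-Cantor fit has $A=e^{-3r/2}\cos5>0$. The matrix $P-F$ has zero diagonal and entries $\pm e^{-3r/2}\sin(5)/\sqrt3$ at $(u,u\pm1)$. The rows and columns of $R$ therefore sum to zero, and $\T R=AR$. Since $\sin5<0$, imputation lowers the forward counts and raises the backward counts by the same amount. The plug-in counts are equal in the two directions and the true backward counts are zero, so $B^{im}>B^{pi}$.

\section{The Kimura working model}

We now fit the two-parameter model of \citet{Kimura1980} by maximum likelihood. Its stationary distribution is uniform, so we take the truth from the six-parameter family of reversible nucleotide generators with uniform frequencies. Unlike an equal-input generator, the fitted generator need not commute with $Q$. Let $p_{ts}$ and $p_{tv}$ be the probabilities that the two states in a column differ by a transition and by a transversion.

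\begin{theorem}\label{thm:k2p}
Let $Q$ be a symmetric irreducible generator on the four nucleotides that is not of Kimura two-parameter form, and fit the Kimura two-parameter model.
\begin{enumerate}
\item[(i)] If $2p_{ts}\ge p_{tv}$, then $B^{im}<B^{pi}$.
\item[(ii)] There is such a $Q$, with all true and limiting fitted rates positive, for which $B^{im}>B^{pi}$.
\end{enumerate}
\end{theorem}

The condition in (i) says that the limiting fitted transition rate is at least the fitted transversion rate. This is the usual situation for DNA, and it can be checked from the alignment. Part (ii) shows that unconditional dominance is lost as soon as this one parameter is added to the Jukes-Cantor model. Our counterexample uses heavily saturated sequences, and we do not suggest that the loss is large in practice.

\section{General reversible working models}

Every generator that is reversible with respect to $\pi$ has off-diagonal entries $\pi_v\alpha_{uv}$ with symmetric exchangeabilities $\alpha_{uv}$. At short distances, bounds on these numbers are enough for dominance, however the model is parameterized or fitted.

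\begin{theorem}\label{thm:short}
Suppose that $\hat G\asarrow G$, that $Q$ and $G$ are reversible with respect to $\pi$, and that
\[
0<m\le G_{uv}/\pi_v\le M,\qquad Q_{uv}/\pi_v\le M\qquad\text{for all }u\ne v .
\]
If $6M^2<m$, then $B^{im}\le(6M^2/m)\,B^{pi}$.
\end{theorem}

The theorem applies, for example, to the models of \citet{Hasegawa1985} and \citet{Tamura1993} with empirical base frequencies. If the divergence tends to zero with $M/m$ bounded, the ratio of the two biases is $O(M)$, uniformly in $s$ and $\pi$.

\section{Discussion}

The advantage of imputation found by \citet{Minin2011} does not depend on the symmetry of their example. With an equal-input working model it holds for every reversible process, and its worst-case size is a fraction of missing information. The choice of working model does matter, as Theorem~\ref{thm:k2p} shows.

Several questions remain. For working models with both unequal frequencies and a transition bias, we prove dominance only at short distances. Our results also require the fitted stationary distribution to be consistent, which empirical frequencies guarantee but joint maximum likelihood under a wrong model may not. Finally, we compare asymptotic biases for two sequences. Finite-sample risk and counts imputed on a phylogeny require further work.

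\clearpage
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

For a matrix $C$ we write $\bar C_{uv}=C_{uv}/\pi_v$. For an array $b$ we write $|b|_\pi^2=\sum_{u\ne v}\pi_u\pi_vb_{uv}^2$, a seminorm that ignores the diagonal. Put
\[
D=Q-G,\qquad \Delta=P-F,\qquad t_{uv}=\bar G_{uv}(\T R)_{uv}\quad(u\ne v).
\]
In this notation, Lemma~\ref{lem:limit} gives
\begin{equation}\label{A:bias}
B^{pi}=|\bar D|_\pi,\qquad B^{im}=|\bar D-t|_\pi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
For any generator $G$ and $u\ne v$,
\[
\E_G\left(N_{uv}1_{\{X_1=l\}}\mid X_0=k\right)=\int_0^1F_{ku}(\tau)\,G_{uv}\,F_{vl}(1-\tau)\,\mathrm d\tau
\]
\citep{Ball2005,Minin2008}. Since $G$ is irreducible, every $F_{kl}$ is positive. Near $G$, both estimators are therefore continuous functions of $\hat G$ and the column frequencies $\hat p_{kl}$, and $\hat p_{kl}\asarrow\pi_kP_{kl}$. This gives the plug-in limit, and also
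\[
\mu^{im}_{uv}=G_{uv}\sum_{k,l}(1+R_{kl})\int_0^1\pi_kF_{ku}(\tau)F_{vl}(1-\tau)\,\mathrm d\tau .
\]
The claim follows because $\pi_kF_{ku}(\tau)=\pi_uF_{uk}(\tau)$ and the rows of $F(\tau)$ sum to one.
\end{proof}

The next lemma is the main step toward Theorem~\ref{thm:main}. For $a>0$, the number $c=a/(e^a-1)$ decreases in $a$ and satisfies $1-a/2\le c<1$. The lower bound holds because $c+a/2=(a/2)\coth(a/2)\ge1$.

\begin{lemma}\label{lem:key}
Let $a>0$, $A=e^{-a}$, $c=aA/(1-A)$ and $w_u=A+(1-A)\pi_u$. Let $C$ be self-adjoint in $L^2(\pi)$, with $C\one=0$ and spectrum in an interval $J$. Let $h$ be differentiable on $J$, with $h(0)=0$ and $\ell\le h'\le1$, where $0\le\ell<1$ and $c\ell\le A$. Put $z_u=h(C)_{uu}/w_u$ and suppose that $\sum_u\pi_uz_u=0$. Then the array
\[
t_{uv}=c\,\overline{h(C)}_{uv}-A(1-c)(z_u+z_v)
\]
satisfies $|\bar C-t|_\pi\le(1-c\ell)\,|\bar C|_\pi$.
\end{lemma}

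\begin{proof}
\emph{Step 1: reduction to one state.} Let $\phi_j$ be an orthonormal eigenbasis of $C$ in $L^2(\pi)$, with eigenvalues $\xi_j$. For any function $f$,
\[
\overline{f(C)}_{uv}=\sum_jf(\xi_j)\phi_j(u)\phi_j(v).
\]
For each state $u$, the numbers $\pi_u\phi_j(u)^2$ sum to one. Let $\E_u$ denote expectation for a random variable $\xi$ that takes the values $\xi_j$ with these probabilities. Then $f(C)_{uu}=\E_uf(\xi)$ and $\sum_v\pi_u\pi_v\big(\overline{f(C)}_{uv}\big)^2=\E_uf(\xi)^2$. Removing the term $v=u$ and summing over $u$ gives
\begin{equation}\label{A:var}
\big|\overline{f(C)}\big|_\pi^2=\sum_u\Var_uf(\xi).
\end{equation}
If $f(0)=0$, then $f(C)\one=0$, so $\sum_{v\ne u}\pi_v\overline{f(C)}_{uv}=-\E_uf(\xi)$.

Put $k=A(1-c)$, $g(x)=x-ch(x)$, $H=h(\xi)$ and $Y=g(\xi)$. We have $(\bar C-t)_{uv}=\overline{g(C)}_{uv}+k(z_u+z_v)$. The hypothesis on $z$ implies
\[
\sum_{u\ne v}\pi_u\pi_v(z_u+z_v)^2\le\sum_{u,v}\pi_u\pi_v(z_u+z_v)^2=2\sum_u\pi_uz_u^2 .
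\]
Expanding the square, we obtain
\begin{equation}\label{A:rows}
|\bar C-t|_\pi^2\le\sum_u\left[\Var_uY-4k\pi_uz_u\E_uY+2k^2\pi_uz_u^2\right].
\end{equation}
Let $r=1-c\ell$. By (\ref{A:var}), it suffices to bound each summand by $r^2\Var_u\xi$. We fix $u$ and drop it from $\E_u$.

\emph{Step 2: the bound at one state.} Define
\[
Z=\frac{H-\ell\xi}{1-\ell},\qquad V=\frac{\xi-H}{1-\ell},
\]
so that $\xi=Z+V$, $H=Z+\ell V$ and $Y=(1-c)Z+rV$. Both $Z$ and $V$ are nondecreasing functions of $\xi$ that vanish at $0\in J$. Hence $ZV\ge0$, and $\Cov(Z,V)\ge0$ by Chebyshev's association inequality. Since $r-(1-c)=c(1-\ell)$,
\begin{equation}\label{A:first}
r^2\Var\,\xi-\Var\,Y=\left[r^2-(1-c)^2\right]\Var\,Z+2rc(1-\ell)\Cov(Z,V)\ge2rc(1-\ell)\Cov(Z,V).
\end{equation}
Let $\omega=2k\pi_u/w_u$. We have $z_u=\E H/w_u$, and $k/w_u\le1-c$ because $A\le w_u$. Also $Y-(1-c)H=(1-\ell)V$. Therefore
\begin{equation}\label{A:second}
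\begin{split}
4k\pi_uz_u\E Y-2k^2\pi_uz_u^2
&=2\omega\,\E H\,\E Y-\omega\frac{k}{w_u}(\E H)^2
\ge2\omega\,\E H\,\E\left[Y-(1-c)H\right]\\
&=2\omega(1-\ell)(\E Z+\ell\,\E V)\,\E V\ge2\omega(1-\ell)\,\E Z\,\E V .
\end{split}
\end{equation}
By (\ref{A:first}) and (\ref{A:second}), $r^2\Var\,\xi$ exceeds the summand in (\ref{A:rows}) by at least
\[
2(1-\ell)\left[(rc-\omega)\Cov(Z,V)+\omega\,\E(ZV)\right].
\]
This is nonnegative. Indeed, $\pi_u\le w_u$, $1-c\le a/2$ and $c\ell\le A$ give, in turn,
\[
\omega\le2A(1-c)\le aA=c(1-A)\le rc .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The equal-input transition matrix is $A^\tau I+(1-A^\tau)\Pi$. With $\hat\pi$ held fixed, the derivative of the average log-likelihood with respect to $A\in(0,1)$ is
\[
\frac1{1-A}\left[\sum_u\frac{\hat p_{uu}}{A+(1-A)\hat\pi_u}-1\right].
\]
The bracket is nonincreasing in $A$. Almost surely it converges pointwise to $\sum_u\pi_uz_u$, which is a continuous and strictly decreasing function of $A$. This function is negative at $A=1$. It is nonnegative at $A=e^{-\kappa}$, because the spectral decomposition of $P$ gives $P_{uu}\ge\pi_u+(1-\pi_u)e^{-\kappa}$. So it has a unique zero, which lies in $[e^{-\kappa},1)$, and the maximizers converge to that zero.

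The matrix $R$ is symmetric with diagonal $z$. Put $\sigma=R\pi$. From $\sum_lF_{ul}R_{ul}=0$ we get $Az_u+(1-A)\sigma_u=0$, and hence $\pi^T\sigma=0$. It follows that
\[
F(\tau)RF(1-\tau)^T=AR+(A^\tau-A)\,\sigma\one^T+(A^{1-\tau}-A)\,\one\sigma^T .
\]
For $u\ne v$ we have $\bar G_{uv}=a$ and $R_{uv}=\bar\Delta_{uv}/(1-A)$. Integrating over $\tau$ gives
\begin{equation}\label{A:t}
t_{uv}=aAR_{uv}+(1-A-aA)(\sigma_u+\sigma_v)=c\bar\Delta_{uv}-A(1-c)(z_u+z_v),
\end{equation}
which is (\ref{limits}).

(ii) Since $Q\Pi=\Pi Q=0$, the matrix $D=Q+a(I-\Pi)$ annihilates constants and equals $Q+aI$ on their orthogonal complement. As $a\le\kappa$, its spectrum lies in $J=[a-\kappa,a]$. Moreover, $\Delta=h(D)$ for $h(x)=A(e^x-1)$, and $e^{-\kappa}\le h'\le1$ on $J$. We have $ce^{-\kappa}\le A$, so Lemma~\ref{lem:key} applies with $C=D$ and $\ell=e^{-\kappa}$. With (\ref{A:bias}) and (\ref{A:t}), this proves the first inequality. The second follows from $c\ge\kappa/(e^\kappa-1)$. Under misspecification $Q\ne G$, so $B^{pi}>0$.

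(iii) Part (ii) bounds the supremum by $\rho(\kappa_0)$. For the reverse inequality, let $\pi_uC_{uv}$ be the symmetric array that equals $1$ on the pairs $\{1,2\}$ and $\{3,4\}$, equals $-1$ on $\{2,3\}$ and $\{1,4\}$, and vanishes elsewhere. Then $C\one=0$ and $C$ has zero diagonal. Fix $a_0\in(0,\kappa_0)$. For small $\varepsilon\ne0$, the generator $Q=a_0(\Pi-I)+\varepsilon C$ belongs to the class in question, and
\[
P=e^{a_0(\Pi-I)}+\varepsilon e^{-a_0}C+O(\varepsilon^2).
\]
The diagonal of $P$ changes only by $O(\varepsilon^2)$, and $\sum_u\pi_uz_u$ has nonzero derivative in $A$. Hence $a=a_0+O(\varepsilon^2)$ and $z=O(\varepsilon^2)$. This gives $\bar D=\varepsilon\bar C+O(\varepsilon^2)$ and, by (\ref{A:t}), $\bar D-t=\rho(a_0)\varepsilon\bar C+O(\varepsilon^2)$ off the diagonal. Let $\varepsilon\to0$ and then $a_0\to\kappa_0$.
\end{proof}

\paragraph{Nucleotide coordinates.}
Following \citet{Evans1993}, identify the nucleotides with the Klein group $\{0,g_1,g_2,g_3\}$, where adding $g_3$ is a transition. Let $\chi_k$ be the character that equals $1$ on $\{0,g_k\}$ and $-1$ elsewhere. We say that $(u,v)$ has class $k$ if $v=u+g_k$, and class $0$ if $u=v$. When $i,j,k$ occur together they are distinct elements of $\{1,2,3\}$, so that $\chi_i\chi_j=\chi_k$. A symmetric matrix $C$ with $C\one=0$ is determined by its $3\times3$ matrix $(C^{ij})$ in the orthonormal system $\chi_1,\chi_2,\chi_3$. On class $k\ge1$,
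\begin{equation}\label{A:class}
\bar C_{uv}=C^{kk}-C^{ii}-C^{jj}-2C^{ij}\chi_k(u).
\end{equation}
Squaring and summing over the three classes gives
\begin{equation}\label{A:norm}
|\bar C|_\pi^2=\tfrac14\left(C^{33}-C^{11}-C^{22}\right)^2+\tfrac12\left(C^{33}\right)^2+\tfrac12\left(C^{11}-C^{22}\right)^2+\sum_{i<j}\left(C^{ij}\right)^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:k3p}]
The characters $\chi_1,\chi_2,\chi_3$ are eigenvectors of $D$, with eigenvalues
\[
\xi_1=a-2(\alpha+\gamma),\qquad\xi_2=a-2(\alpha+\beta),\qquad\xi_3=a-2(\beta+\gamma).
\]
The diagonal of $P$ is constant, so $z=0$. Hence $\tr\,\Delta=0$, that is, $\sum_ie^{\xi_i}=3$. Let $g(x)=x-cA(e^x-1)$. By (\ref{A:t}) and (\ref{A:class}),
\[
4\big(\alpha-\mu^{pi}_{\mathcal L_1}\big)=(\xi_3-\xi_1)+(0-\xi_2),\qquad
4\big(\alpha-\mu^{im}_{\mathcal L_1}\big)=[g(\xi_3)-g(\xi_1)]+[g(0)-g(\xi_2)].
\]
If $\alpha\ge\max(\beta,\gamma)$, we may assume by symmetry that $\xi_3\ge\xi_1\ge\xi_2$. These numbers are not all equal, so $\xi_2<0$. If $\alpha\le\min(\beta,\gamma)$, the same holds with all inequalities reversed. In both cases $\xi_3-\xi_1$ and $-\xi_2\ne0$ do not have opposite signs. The result follows because $1-c\le g'\le1-ce^{-\kappa}$ on $[a-\kappa,a]$.
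\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Let $-\kappa$ be the smallest eigenvalue of $Q$. The function $\varphi(x)=\E\,e^{\zeta x}$ is convex on $(-\infty,0]$, with $0<\varphi'(x)<1$ for $x<0$ and $\varphi'(0)=1$. We have $P=\varphi(Q)$. The limiting likelihood equation has the solution $A=(\tr\,P-1)/(s-1)$, which lies in $[\varphi(-\kappa),1)$. Formula (\ref{A:t}) still holds, since its derivation used only that equation and the symmetry of $R$.

Choose $b\in(0,\kappa]$ with $\varphi(-b)=A$. Jensen's inequality gives $A\ge e^{-b}$, so $a\le b$. Put $C=Q+b(I-\Pi)$, $h(x)=\varphi(x-b)-A$ and $\ell=\varphi'(-\kappa)\in(0,1)$. Then $\Delta=h(C)$, and $\ell\le h'\le1$ on $[b-\kappa,b]$. By convexity,
\[
c\ell\le c\,\varphi'(-b)\le c(1-A)/b\le c(1-A)/a=A .
\]
So Lemma~\ref{lem:key} gives $|\bar C-t|_\pi\le(1-c\ell)|\bar C|_\pi$.

Off the diagonal, $\bar D-\bar C$ is the constant $b-a$. Since $\pi$ is uniform, $\tr\,\Delta=0$ and $\sum_uz_u=0$, so (\ref{A:t}) implies $\sum_{u\ne v}t_{uv}=0$. Therefore
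\[
(B^{im})^2-(B^{pi})^2=|\bar C-t|_\pi^2-|\bar C|_\pi^2\le-\left[1-(1-c\ell)^2\right]|\bar C|_\pi^2 .
\]
The right-hand side is negative unless $Q=b(\Pi-I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k2p}]
\emph{Step 1: the fit.} Under transition rate $\alpha$ and transversion rate $\beta$, the eigenvalues of $F$ on $\chi_1,\chi_2,\chi_3$ are $x_1=x_2=x=e^{-2(\alpha+\beta)}$ and $x_3=y=e^{-4\beta}$. The array $\bar F$ takes the value $K_k$ on class $k$, where
\[
K_0=1+y+2x,\qquad K_1=K_2=1-y,\qquad K_3=1+y-2x .
\]
The likelihood is trinomial in the numbers of identical columns, transitions and transversions. By (\ref{A:class}), applied to $P-\Pi$, the three true probabilities are matched exactly by
\[
x=\tfrac12\left(P^{11}+P^{22}\right),\qquad y=P^{33}.
\]
Both numbers lie in $(0,1)$. If $x^2<y$, they correspond to positive rates $\alpha$ and $\beta$, which are then the almost sure limits of the estimates. We assume $x^2<y$ from now on. The condition $2p_{ts}\ge p_{tv}$ is equivalent to $x\le y$, so it implies this assumption and gives $\alpha\ge\beta$.

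\emph{Step 2: the change in bias.} Put $p_0=P^{11}-P^{22}$ and $p_k=P^{ij}$, and define $q_0$ and $q_k$ from $Q$ in the same way. Then $\bar\Delta=\frac12p_0\Phi_0+\sum_{k=1}^3p_k\Phi_k$, where
\[
\Phi_0=\chi_1\chi_1^T-\chi_2\chi_2^T,\qquad\Phi_k=\chi_i\chi_j^T+\chi_j\chi_i^T .
\]
Let $\Psi_k=\chi_k\one^T+\one\chi_k^T$, and let $L(b,b')=\int_0^1b^\tau(b')^{1-\tau}\,\mathrm d\tau$ be the logarithmic mean. The operator $\T$ multiplies $\Phi_0$, $\Phi_k$ and $\Psi_k$ by $x$, $L(x_i,x_j)$ and $L(1,x_k)$, respectively.

The array $\Phi_0$ is supported on classes 1 and 2. For $k\ge1$, the arrays $\Phi_k$ and $\Psi_k$ are supported on classes $0$ and $k$. They are equal on class $0$ and opposite on class $k$. Dividing entrywise by $\bar F$, we get
\[
\frac{\Phi_0}{\bar F}=\frac{\Phi_0}{1-y},\qquad
\frac{\Phi_k}{\bar F}=\frac{\Phi_k+\Psi_k}{2K_0}+\frac{\Phi_k-\Psi_k}{2K_k}.
\]
Now $R=\bar\Delta/\bar F$, and $\bar G=4\lambda_k$ on class $k\ge1$, where $\lambda_1=\lambda_2=\beta$ and $\lambda_3=\alpha$. Since $\Psi_k=-\Phi_k$ off the diagonal, we find $t=\frac12\nu_0p_0\Phi_0+\sum_{k=1}^3\nu_kp_k\Phi_k$ there, with
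\begin{equation}\label{A:nu}
\nu_0=\frac{4\beta x}{1-y},\qquad
\nu_k=2\lambda_k\left[L(x_i,x_j)\left(\frac1{K_k}+\frac1{K_0}\right)+L(1,x_k)\left(\frac1{K_k}-\frac1{K_0}\right)\right].
\end{equation}
These numbers are positive, and $\nu_1=\nu_2$. Subtracting $t$ from $\bar D$ leaves the first two terms of (\ref{A:norm}) unchanged, so
\begin{equation}\label{A:gain}
(B^{pi})^2-(B^{im})^2=\tfrac12\left(2\nu_0q_0p_0-\nu_0^2p_0^2\right)+\sum_{k=1}^3\left(2\nu_kq_kp_k-\nu_k^2p_k^2\right).
\end{equation}

\emph{Step 3: the coefficients when $\alpha\ge\beta$.} We claim that
\begin{equation}\label{A:coef}
\nu_0,\nu_1,\nu_3\le1\qquad\text{and}\qquad2\nu_1\ge\nu_0+\nu_3/2 .
\end{equation}
Let $\delta=\ln(y/x)=2(\alpha-\beta)\ge0$ and $\psi(b)=b/(1-e^{-b})$. Then $\nu_0=x\psi(4\beta)$ and $\psi(4\beta)=1/L(1,y)\ge2/(1+y)$. By (\ref{A:nu}), $\nu_1/\psi(4\beta)$ is a convex combination of $L(x,y)$ and $L(1,x)$. Since $L(x,y)\le L(1,x)\le L(1,y)$ and $L(x,y)=x\int_0^1e^{\delta\tau}\,\mathrm d\tau$,
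\[
\nu_0(1+\delta/2)\le\psi(4\beta)L(x,y)\le\nu_1\le1 .
\]
Next, $2x=2\sqrt y\,e^{-2\alpha}\le(1+y)e^{-2\alpha}$ and $L(1,y)\le(1+y)/2$. Hence
\[
\nu_3=\frac{4\alpha x\left[1+y+2L(1,y)\right]}{(1+y)^2-4x^2}\le\frac{2x\,\psi(4\alpha)}{1+y}\le e^{-2\alpha}\psi(4\alpha)=\frac{2\alpha}{\sinh2\alpha}\le1 .
\]
The function $\psi(b)-b=b/(e^b-1)$ is decreasing, so $\psi(4\alpha)\le\psi(4\beta)+2\delta$. The first bound on $\nu_3$ then gives
\[
\nu_3\le\frac{2\nu_0}{1+y}+2\delta\,\frac{2x}{1+y}\le2\nu_0(1+\delta).
\]
Thus $\nu_0+\nu_3/2\le\nu_0(2+\delta)\le2\nu_1$, which proves (\ref{A:coef}).

\emph{Step 4: proof of (i).} Regard $Q$ and $P=e^Q$ as $3\times3$ matrices, and let $\theta_l<0$ be the eigenvalues of $Q$. Write $[P,W]=PW-WP$. If $W$ has entries $\tilde W_{ll'}$ in an orthonormal eigenbasis of $Q$, the standard expansion of commutators in that basis gives
\[
\tr\left([Q-P,W]^T[P,W]\right)=\sum_{l,l'}\left[(\theta_l-e^{\theta_l})-(\theta_{l'}-e^{\theta_{l'}})\right]\left(e^{\theta_l}-e^{\theta_{l'}}\right)\tilde W_{ll'}^2 .
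\]
This is nonnegative, because $\theta-e^\theta$ and $e^\theta$ both increase on $(-\infty,0]$. Put $d_k=(q_k-p_k)p_k$ for $k=0,\dots,3$. Take for $W$, in the character basis, the matrices $\mathrm{diag}(0,0,1)$ and $\mathrm{diag}(1,-1,0)$, and the matrix whose only nonzero entries are ones at $(1,2)$ and $(2,1)$. We obtain, respectively,
\[
d_1+d_2\ge0,\qquad4d_3+d_1+d_2\ge0,\qquad d_0+d_1+d_2\ge0 .
\]
The right-hand side of (\ref{A:gain}) equals
\begin{multline*}
\nu_0(d_0+d_1+d_2)+\frac{\nu_3}2(4d_3+d_1+d_2)+\left(2\nu_1-\nu_0-\frac{\nu_3}2\right)(d_1+d_2)\\
+\frac12\nu_0(2-\nu_0)p_0^2+\sum_{k=1}^3\nu_k(2-\nu_k)p_k^2 .
\end{multline*}
By (\ref{A:coef}), every term is nonnegative, and the sum is positive unless $p_0=\dots=p_3=0$. In that case $P=F$. Symmetric matrices with the same exponential are equal, so $Q=G$, which is excluded.

\emph{Step 5: proof of (ii).} For $b>0$, let
\[
S=\begin{pmatrix}0&-1/2&b\\-1/2&0&b\\b&b&-b^2\end{pmatrix},\qquad U=e^S,\qquad
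\Sigma=\sum_{i<j}L(U_{ii},U_{jj})\,S_{ij}U_{ij}.
\]
By symmetry, $U_{11}=U_{22}$ and $U_{13}=U_{23}$. The vector $(1,-1,0)$ is an eigenvector of $S$ with eigenvalue $1/2$. The other two eigenvalues solve $(\theta+1/2)(\theta+b^2)=2b^2$. As $b\to\infty$, the smaller is $-b^2+O(1)$. The larger, $\theta_+$, tends to $3/2$ and has eigenvector $(1,1,2b/(b^2+\theta_+))$. Therefore
\[
U_{11}\to\frac{e^{3/2}+e^{1/2}}2,\qquad U_{12}\to\frac{e^{3/2}-e^{1/2}}2,\qquad bU_{13}\to e^{3/2},\qquad U_{33}\to0 .
\]
It follows that $L(U_{11},U_{33})\to0$ and $\Sigma\to-(e^3-e)/8$. Fix $b$ with $\Sigma<0$.

Define $Q$ by $Q\one=0$ and $(Q^{ij})=S-NI$, and let $N\to\infty$. By (\ref{A:class}), its off-diagonal entries are $N/4+O(1)$, so for large $N$ it is a symmetric generator with positive rates. Here $x_i=e^{-N}U_{ii}$. Hence $x^2<y$ for large $N$, and
\[
4\lambda_k=N+O(1),\qquad K_0,K_k=1+O(e^{-N}),\qquad L(1,x_k)=O(1/N).
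\]
Formula (\ref{A:nu}) gives $\nu_k=Ne^{-N}[L(U_{ii},U_{jj})+o(1)]$ for $k\ge1$. Also $p_0=0$, $p_k=e^{-N}U_{ij}$ and $q_k=S_{ij}$. By (\ref{A:gain}),
\[
(B^{pi})^2-(B^{im})^2=2Ne^{-2N}\left[\Sigma+o(1)\right],
\]
which is negative for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\eta=M^2/m$, so that $m\le M\le\eta<1/6$. Write $P(\tau)=e^{\tau Q}$ and $\|b\|^2=\sum_{u,v}\pi_u\pi_vb_{uv}^2$, now including the diagonal. We use three facts.

First, the Dirichlet forms of $Q$ and $G$ are at most $M$ times the variance under $\pi$, so both spectra lie in $[-M,0]$. The maps $b\mapsto P(\tau)bF(1-\tau)^T$ and $b\mapsto F(\tau)bF(1-\tau)^T$ are then self-adjoint for $\|\cdot\|$ with spectrum in $[e^{-M},1]$. Each differs from the identity by at most $M$ in operator norm.

Second, for $u\ne v$ the forward equation gives $P'_{uv}(\tau)\le M\pi_v$. Hence $\bar P_{uv}(\tau)\le M\tau$, and likewise $\bar F_{uv}(\tau)\le M\tau$.

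Third, exit rates are at most $M$, so $F_{uu}(\tau)\ge e^{-M\tau}$. For $u\ne v$, paths with exactly one jump give $\bar F_{uv}\ge e^{-M}\bar G_{uv}$. The forward equation gives $\bar F'_{uv}(\tau)\le\bar G_{uv}+M[1-F_{uu}(\tau)]$, so $\bar F_{uv}\le\bar G_{uv}+M^2/2$. Together, these bounds imply
\begin{equation}\label{A:ratio}
\left|\bar G_{uv}/\bar F_{uv}-1\right|\le e^\eta-1 .
\end{equation}

By Duhamel's formula and reversibility, $\bar\Delta=\int_0^1P(\tau)\bar DF(1-\tau)^T\,\mathrm d\tau$. Split $\bar D$ into its off-diagonal and diagonal parts. By the first fact, the contribution of the off-diagonal part differs from that part by at most $M|\bar D|_\pi$. For the diagonal part, put $d_u=|D_{uu}|$. Since $D\one=0$, the Cauchy-Schwarz inequality gives $\sum_u\pi_ud_u^2\le|\bar D|_\pi^2$. At $u\ne v$, the diagonal part contributes to the integrand at most
\[
\sum_lP_{ul}(\tau)\frac{d_l}{\pi_l}F_{vl}(1-\tau)\le M(1-\tau)\,d_u+M\tau\left[F(1-\tau)d\right]_v
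\]
in absolute value. Here we separated the term $l=u$ and used the second fact. As $F(1-\tau)$ is a contraction of $L^2(\pi)$, the array on the right has norm at most $M|\bar D|_\pi$. Thus
\begin{equation}\label{A:duhamel}
|\bar\Delta-\bar D|_\pi\le2\eta\,|\bar D|_\pi .
\end{equation}

Since $\Delta\one=0$, we also have $\sum_u\pi_u\Delta_{uu}^2\le|\bar\Delta|_\pi^2$. The lower bounds on $F$ then give $\|R\|^2\le e^{2M}(m^{-2}+1)|\bar\Delta|_\pi^2$. For $u\ne v$,
\[
t_{uv}-\bar\Delta_{uv}=\left(\bar G_{uv}/\bar F_{uv}-1\right)\bar\Delta_{uv}+\bar G_{uv}(\T R-R)_{uv}.
\]
By (\ref{A:ratio}) and the first fact,
\[
|t-\bar\Delta|_\pi\le(e^\eta-1)|\bar\Delta|_\pi+M^2\|R\|\le\left(e^\eta-1+\eta e^\eta\sqrt{1+\eta^2}\right)|\bar\Delta|_\pi\le3\eta\,|\bar\Delta|_\pi .
\]
Finally, (\ref{A:duhamel}) gives $|\bar\Delta|_\pi\le\frac43|\bar D|_\pi$, so $|\bar D-t|_\pi\le(2\eta+4\eta)|\bar D|_\pi$. By (\ref{A:bias}), this is the claim.
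\end{proof}

\end{document}
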